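# Chaotic Inventory Management: When Do Good Policies Have Good Gradients?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks whether the gradients from a differentiable inventory simulator are usable at the policies that training is meant to find. In the lost sales model of Madeka et al., with correlated demand, random lead times and price matching, the answer is decided by the price process. On the positive side, suppose the discounted price is a supermartingale and demand has a bounded density. Then some $\epsilon$-optimal policy has gradient variance $O(1/\epsilon)$ for all rollout lengths, even if orders cross, and this exponent is sharp. On the negative side, take any finite Markov price with positive transition probabilities that violates the supermartingale condition. Then every ReLU ordering rule that stops ordering at high inventory is the unique optimal policy for some demand process, already with a lead time of one. As a result, optimal inventory can be chaotic, and gradients can grow exponentially with the rollout length at *every* near-optimal policy.

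**Key words:** inventory control, differentiable simulation, price matching, chaos

## 1. Introduction

A retailer running a periodic review system looks at its stock once a week and decides how much to order. Madeka et al. [11] learn this decision with DirectBackprop, which replays historical data under a neural policy and differentiates the realized reward. They prove that this gradient is unbiased and that policies can be backtested efficiently. They motivate the method by its low variance, but do not bound that variance.

The difficulty is feedback. The policy reads its own inventory, so a change in one order changes later orders, and backpropagation multiplies these responses together. A poor policy can certainly amplify perturbations, but training may move away from it. It would be more serious if earning a near-optimal reward *forced* a policy to amplify them.

This does not happen in the classical lost sales model, where one extra unit of stock moves each later optimal order by at most one unit. The model of [11] departs from the classical one in two relevant ways. Orders may overtake one another. In addition, the selling price is set by competitors, so stock may have to be sold cheaply just before the price recovers. We determine the worst-case effect of each departure.

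**Our contributions.** We show when near-optimal inventory policies with stable gradients are guaranteed to exist. Specifically:

1. If the discounted price is never expected to rise and demand has a bounded density, some $\epsilon$-optimal policy has gradient noise $O(1/\epsilon)$. The bound does not depend on the rollout length, the lead times or the demand correlations (Theorem 1).
2. Order crossing can force noise $\epsilon^{-1+o(1)}$, even at a constant price (Theorem 2).
3. If a Markov price can rebound, optimal policies have essentially no structure. Any smooth or piecewise linear rule that vanishes at high inventory is uniquely optimal for some demand process (Theorem 3).
4. For each such price process, there is a demand process under which all near-optimal policies have exploding gradients (Theorem 4). There is another under which the optimal policy is chaotic on almost every path, and DirectBackprop needs exponentially many products (Theorem 5).

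**Organization.** Section 3 defines the model and the measure of gradient noise. Section 4 treats prices that are not expected to rise, and Section 5 treats prices that can rebound. Appendix A covers orders that do not cross.

## 2. Related Work

Glasserman and Tayur [8] use pathwise derivatives to tune base stock levels. Alvo et al. [2] find empirically that such derivatives reliably train neural inventory policies. Parmas et al. [16], Metz et al. [12] and Suh et al. [18] show how chaotic dynamics damage pathwise gradients in other domains. He [9] derives exponential variance in supply chain simulations by assuming a feedback gain above one. In our setting the physical dynamics never amplify a perturbation, and the question is whether optimality creates such a gain.

Karlin and Scarf [10] and Morton [15] bound the response of the optimal lost sales order to extra stock. Zipkin [20] obtains these bounds from $L^\natural$-convexity, and our Proposition 1 adapts his argument. Wang [19] studies related inequalities in a backlog model with crossing orders. He proves them for a lead time range of two and finds that one fails for larger ranges. We know of no earlier bound on gradient variance at near-optimal policies when orders cross.

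Canyakmaz et al. [6] give conditions under which base stock policies remain optimal with an exogenous price. Our Assumption 1 is a condition of this kind, and we claim no novelty for the concavity it yields. Our interest is in what its failure permits.

In growth theory, Boldrin and Montrucchio [4] show that any smooth map is an optimal policy if the reward function is chosen freely and discounting is heavy. We borrow their plan of choosing the value function first. Here, however, the reward, the discount factor and the price process are all given, and only demand can be chosen. We also use the idea of building payoffs from options [5]. The principle that strong concavity limits the sensitivity of optimal paths, which underlies Theorem 1, appears for deterministic models in [13, 14, 17].

## 3. Problem Formulation

### 3.1. Mathematical Notation

We write $x^+=\max(x,0)$, $x\wedge y=\min(x,y)$ and $x\vee y=\max(x,y)$. A signed measure with Jordan decomposition $\mu=\mu_+-\mu_-$ has variation $|\mu|=\mu_++\mu_-$, and $\|\mu\|$ is the total mass of $|\mu|$.

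### 3.2. The Decision Process

We use the single-product model of [11], with nonnegative, bounded orders and positive lead times.

**External processes:** Week $t$ has a demand $D_t\ge0$, a price $p_t\in[0,1]$, a unit cost $c_t\in[0,1]$ and a lead time $v_t\in\{1,2,\dots\}$. Demands are uniformly bounded, and none of these variables is affected by the orders. The history $H_t$ is the external information available when the order of week $t$ is placed. It contains earlier demands, prices and costs, any covariates, and which orders have been delivered by week $t$. It may also reveal lead times before delivery. Laws are specified by Borel transition kernels, so conditional statements refer to every history.

**Control processes:** The order is $a_t\in[0,1]$. The inventory on hand, after deliveries and before demand, evolves as
$$x_{t+1}=(x_t-D_t)^++\sum_{k\le t}a_k\mathbf 1\{k+v_k=t+1\}.$$
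The *inventory state* is the vector consisting of $x_t$ and the orders in flight.

A policy is a sequence of measurable maps $a_t=\pi_t(H_t;x_0,a_0,\dots,a_{t-1})$. It is *Lipschitz* if each map is Lipschitz in $(x_0,a_0,\dots,a_{t-1})$ for fixed $H_t$. This covers networks that read on-hand and in-flight inventory, lags of these, or a recurrent state.

**Reward function:** The reward is $R_t=p_t\min(x_t,D_t)-c_ta_t$, and the discount factor is $\gamma\in(0,1)$. Given $H_t$ and $(x_0,a_0,\dots,a_{t-1})$, the *loss* of a policy is the amount by which it falls short of the best attainable $\mathbb E[\sum_{s\ge t}\gamma^{s-t}R_s\mid H_t]$. A policy is *$\epsilon$-optimal* if its loss is always at most $\epsilon$.

### 3.3. The Backpropagated Signal

Fix $H_t$ and $(x_0,a_0,\dots,a_t)$, and follow a Lipschitz policy $\pi$ from week $t+1$ on. Define
$$G_{t,T}=\sum_{s=t}^T\gamma^{s-t}R_s,\qquad \Lambda_{t,T}=\frac{\partial G_{t,T}}{\partial a_t}.$$
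The derivative is taken along a fixed external path and includes the response of later orders. We set it to zero where it does not exist.

Wherever the chain rule applies, the gradient that DirectBackprop computes for a parameter $\theta$ is $\sum_{t\le T}\gamma^t\Lambda_{t,T}\,\partial_\theta\pi_t$. We therefore define the *noise level*
$$\sigma^2(\pi)=\sup\ \mathbb E[\Lambda_{t,T}^2\mid H_t],$$
where the supremum is over $t\le T$, histories, and $(x_0,a_0,\dots,a_t)$. This quantity does not depend on the parametrization. If $\|\partial_\theta\pi_t\|\le1$, Minkowski's inequality bounds the second moment of the gradient by $\sigma^2(\pi)/(1-\gamma)^2$.

## 4. Prices That Are Not Expected to Rise

**Assumption 1 (No expected rise).** For all $t$, $\gamma\,\mathbb E[p_{t+1}\mid H_{t+1}]\le p_t$.

**Assumption 2 (Bounded density).** For all $t$ and all $x,\delta\ge0$, $\mathbb P(x<D_t\le x+\delta\mid H_t)\le B\delta$.

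Note that Assumption 2 allows demand to have an atom at zero.

### 4.1. A Near-Optimal Policy with Stable Gradients

Fix a week $t$ and condition on $H_t$. A *plan* is a sequence $a=(a_s)_{s\ge t}$ in which $a_s\in[0,1]$ is a function of $H_s$ alone. Any policy, started from given past orders, generates a plan. Put $\|a\|^2=\mathbb E\sum_{s\ge t}\gamma^{s-t}a_s^2$, and let $\Phi(w,a)$ be the expected discounted reward of the plan $a$ from the inventory state $w$.

**Lemma 1.**

(a) *With the orders treated as free variables, $G_{t,T}$ is $\gamma^{s-t}$-Lipschitz in $a_s$ on every path.*

(b) *Under Assumption 1, $\Phi$ is jointly concave.*

(c) *Under Assumption 2, the derivative of $\Phi$ in any one coordinate of $w$ is $L$-Lipschitz in that coordinate, where $L=B/(1-\gamma)$.*

**Proof:** Increase one delivery infinitesimally and hold the other orders fixed. The extra stock is sold in the first week $\tau$, from its arrival on, with $D_\tau>x_\tau$, and it changes no other sale (see also [3]). So the right derivative of discounted revenue is $\gamma^{\tau-t}p_\tau$, read as zero if $\tau$ is infinite or beyond the horizon. For the order $a_s$, both this derivative and the discounted unit cost lie in $[0,\gamma^{s-t}]$. This gives (a).

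For (b), let $Y_s$ be $x_t$ plus the deliveries in weeks $t+1,\dots,s$. Cumulative sales from week $t$ satisfy
$$S_s=\min(S_{s-1}+D_s,\,Y_s),\qquad S_{t-1}=0. \tag{1}$$
Thus $S_s$ is concave in $(w,a)$ and is determined by $H_{s+1}$. Summation by parts gives
$$\Phi=\mathbb E\sum_{s\ge t}\gamma^{s-t}\Big[\big(p_s-\gamma\,\mathbb E[p_{s+1}\mid H_{s+1}]\big)S_s-c_sa_s\Big], \tag{2}$$
and the weights on $S_s$ are nonnegative.

For (c), raise the coordinate by $\delta$. Each $x_s$ rises by an amount in $[0,\delta]$, so $\tau$ can only be postponed. If it is postponed from week $s$, then $x_s<D_s\le x_s+\delta$. This has probability at most $B\delta$, and it changes $\gamma^{\tau-t}p_\tau$ by at most $\gamma^{s-t}$. Summing over $s$ gives the result. ∎

Let $\lambda=2(1-\gamma)\epsilon$, and consider the penalized rewards $R_t-\lambda a_t^2/2$. Rewards are bounded, the action set is compact, and rewards and transitions are continuous in the inventory state and the order. Discounted dynamic programming therefore gives a policy $\pi^\epsilon$, depending only on $H_t$ and the inventory state, that is optimal for the penalized rewards from every state. Under Assumption 1, the plan it generates from $w$ is the unique maximizer of $\Phi(w,a)-\lambda\|a\|^2/2$.

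**Theorem 1.** *Under Assumptions 1 and 2, the policy $\pi^\epsilon$ is Lipschitz and $\epsilon$-optimal, and*
$$\sigma^2(\pi^\epsilon)\le\frac1{1-\gamma}+\frac{B}{2(1-\gamma)^3\,\epsilon}.$$

**Proof:** The discounted penalty of any policy lies in $[0,\epsilon]$, so $\pi^\epsilon$ is $\epsilon$-optimal.

Let $W$ be the optimal penalized value. Take states $w,w'$ that differ by $\delta$ in one coordinate, with optimal plans $a,a'$ and midpoint $\bar w$. Using the plan $(a+a')/2$ at $\bar w$, Lemma 1(b) gives
$$W(\bar w)\ge\tfrac12\big(W(w)+W(w')\big)+\tfrac\lambda8\|a-a'\|^2 .$$
Using the optimal plan of $\bar w$ at both $w$ and $w'$, Lemma 1(c) gives
$$\tfrac12\big(W(w)+W(w')\big)\ge W(\bar w)-\tfrac L8\delta^2 .$$
Adding the two inequalities,
$$\|a-a'\|^2\le (L/\lambda)\,\delta^2. \tag{3}$$
In particular $|a_t-a_t'|\le\sqrt{L/\lambda}\,|\delta|$. The inventory state is Lipschitz in $x_0$ and the past orders, so $\pi^\epsilon$ is Lipschitz.

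Now change $a_t$ by $\delta$, and let $\Delta$ denote the resulting changes. Given $H_{t+1}$, exactly one coordinate of the next state moves, and it moves by $\delta$. Lemma 1(a), Cauchy–Schwarz and (3) at week $t+1$ give
$$\mathbb E[(\Delta G_{t,T})^2\mid H_t]\le\frac1{1-\gamma}\,\mathbb E\Big[\sum_{s\ge t}\gamma^{s-t}(\Delta a_s)^2\,\Big|\,H_t\Big]\le\frac{1+L/\lambda}{1-\gamma}\,\delta^2 .$$
Divide by $\delta^2$ and apply Fatou's lemma along a sequence $\delta\to0$. ∎

### 4.2. The Cost of Order Crossing

When orders arrive in sequence, the dependence on $\epsilon$ disappears. The following statement is essentially classical, and we prove it in Appendix A.

**Proposition 1.** *Under Assumption 1, if $t+v_t$ is nondecreasing in $t$, then $\pi^\epsilon$ is Lipschitz and $|\Lambda_{t,T}|\le1/(1-\gamma)$ almost surely.*

When orders cross, the exponent in Theorem 1 cannot be improved. We use a theorem of Alon and Vũ [1]: the largest absolute entry $\chi(n)$ that occurs in the inverse of an invertible $n\times n$ matrix of zeros and ones satisfies $\chi(n)=n^{(1/2+o(1))n}$.

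**Theorem 2.** *Fix $\gamma$. For each small $\epsilon$ there is an instance with constant price, $B=1$, and lead times observed on delivery, in which every Lipschitz $\epsilon$-optimal policy has $\sigma^2(\pi)\ge\epsilon^{-1+o(1)}$ as $\epsilon\to0$.*

**Proof:** Let $M$ attain $\chi=\chi(n)$. After permuting its rows, the first column $\xi$ of $M^{-1}$ has $|\xi_j|=\chi$ for some $j$.

Set $m=n+1$, $x_0=0$ and $p_t=1$. Demand is zero except in week $m$. A scenario $r$, uniform on $\{0,\dots,n\}$, stays hidden until week $m$. Each of the orders $a_0,\dots,a_n$ arrives in week $m$ or in week $m+1$, in such a way that the stock in week $m$ is
$$y_0=a_j,\qquad y_r=a_0\mathbf 1\{r=1\}+\sum_{k=1}^nM_{rk}a_k\quad(r\ge1).$$
If $r\ge1$, then $D_m$ is uniform on $[0,m]$. If $r=0$, then $D_m$ is equally likely to be zero or uniform on $[1,2]$. Later orders cost nothing and have lead time one.

Expected sales are
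$$\frac1m\Big[\frac{a_j}2+\sum_{r=1}^n\Big(y_r-\frac{y_r^2}{2m}\Big)\Big],$$
and the partial derivatives of this expression lie in $[0,1]$. For $k\le n$, let $c_k$ be $\gamma^{m-k}$ times its derivative in $a_k$ at the point where all orders equal $1/2$. Write $s=a_0-1/2$ and $a=(a_1,\dots,a_n)$. Up to a constant, the expected discounted reward is then
$$-\kappa\,\big\|M\big(a-\tfrac12\mathbf 1+s\xi\big)\big\|_2^2,\qquad\kappa=\frac{\gamma^m}{2m^2}.$$

For $|s|\le1/(2\chi)$, the maximizer $a=\frac12\mathbf 1-s\xi$ is feasible. Nothing is observed before week $m$, so a policy makes $a$ a deterministic function of $s$. Row $j$ of $M^{-1}$ has Euclidean norm at most $\chi\sqrt n$. Hence $\epsilon$-optimality in week 1 implies
$$\big|a_j-\tfrac12+s\xi_j\big|\le\chi\sqrt{n\epsilon/\kappa}\le\tfrac14\qquad\text{whenever }\epsilon\le\epsilon_n:=\frac{\kappa}{16n\chi^2}.$$
So $a_j$ moves by at least $1/2$ over an interval of length $1/\chi$, and $|da_j/da_0|\ge\chi/2$ on a set of positive measure.

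In scenario 0, $G_{0,m}$ is one of two Lipschitz functions of $a_0$. They differ by $\gamma^ma_j$, and each occurs with probability $1/(2m)$. At almost every point of the set above, one of them has a derivative of size at least $\gamma^m\chi/4$. Therefore
$$\sigma^2(\pi)\ge\frac{\gamma^{2m}\chi^2}{32m}=n^{(1+o(1))n}.$$
Since $\epsilon_n=n^{-(1+o(1))n}$, taking the largest $n$ with $\epsilon_n\ge\epsilon$ gives the result. ∎

## 5. Prices That Can Rebound

Let the price be a Markov chain on a finite set $\mathcal P\subset(0,1]$. Given $H_t$, the price $p_t$ has law $P(p_{t-1},\cdot)$, with mean $\bar p(p_{t-1})$. We take all transition probabilities to be positive, which includes independent prices. The cost is a constant $c$ with $0<c<\gamma\min\mathcal P$, so nothing is ever sold below cost. For such prices, the negation of Assumption 1 is the following.

**Assumption 3 (Rebound).** Some $p_*\in\mathcal P$ satisfies $p_*<\gamma\,\bar p(p_*)$.

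**Illustrative Example: Matched Promotions.** Suppose that the price is $1$, except that each week, independently with probability $0.1$, a competitor forces it down to $0.95$. With $\gamma=0.999$, Assumption 3 holds. A unit that survives a promotion week can now be worth more than a unit sold during it. The retailer then earns a premium on the leftover $(x-D)^+$, which is convex in $x$, like a call option. This is the source of convexity that we exploit.

### 5.1. Every Ordering Rule Is Optimal

Call $f$ an *ordering rule* if $0\le f(x)\le1-x$ on $[0,1]$ and
$$f(x)=f(0)+\int_{[0,1)}(x-y)^+\,\mu(dy)$$
for a finite signed measure $\mu$. After a change of units, this includes every nonnegative $C^2$ function or ReLU network that vanishes at high inventory.

**Theorem 3.** *Under Assumption 3 there is $\nu>0$, depending only on the price chain, $c$ and $\gamma$, with the following property. For every ordering rule $f$, there are $\kappa>0$ and a demand process, modulated by the price and an observed covariate with four values, such that when all lead times equal one:*

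(i) *The policy $a_t=f(x_t)$ is optimal from every inventory in $[0,1]$. Any policy that orders $a$ at an inventory $x\le1$ has loss at least $\kappa(a-f(x))^2$ there.*

(ii) *Given $H_t$, each of the events $D_t=0$ and $D_t>1$ has probability at least $\nu$. The law of $D_t$ also dominates a fixed positive multiple of Lebesgue measure on $(0,1)$.*

(iii) *If $f'$ is Lipschitz, then Assumption 2 holds with $B=1$.*

**Proof:** Choose $\alpha>0$ with $p_*<c+\alpha<\gamma\bar p(p_*)$, and put $\beta=c+\alpha-p_*>0$. Extend $\mu$ by a multiple of Lebesgue measure on $[1,2]$, so that $\mu([0,2])=-1$. Let $\omega$ be the probability measure on $(0,1)$ proportional to the sum of Lebesgue measure and $|\mu|$. The parameter $\eta>0$ will be taken small, depending on $f$.

*Step 1: The demand process.* The external state in week $t$ is $(p,z)=(p_{t-1},z_t)$. Here $z\in\{+,-,*,0\}$, and $z=*$ occurs only with $p=p_*$. We draw the price $p'=p_t$ from $P(p,\cdot)$, and then draw $(z',D)=(z_{t+1},D_t)$ as follows.

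- For each sign, with probability $\eta^2\|\mu_\pm\|$, set $z'=\pm$ and draw $D$ from $\mu_\pm/\|\mu_\pm\|$.
- If $p'=p_*$, then with probability $\eta/P(p,p_*)$, set $z'=*$ and draw $D$ from $\omega$.
- Otherwise set $z'=0$. Draw $D$ with survival function $F_{p,z}(x)$ for $0\le x\le1$, and $F_{p,z}(1)(2-x)^+$ for $x\ge1$.

The functions $F_{p,z}$ are chosen in Step 3. Overall, $z'=*$ has probability $\eta$, and $z'=0$ has probability $q=1-\eta-\eta^2\|\mu\|$.

*Step 2: A candidate value function.* Define the affine functions
$$\ell_\pm(y)=\pm\eta^2y,\qquad\ell_*(y)=\alpha,\qquad\ell_0(y)=\big(\eta^4f(0)-\eta\alpha\big)/q .$$
Whatever $F_{p,z}$ is, every bounded measurable $\varphi$ satisfies
$$\mathbb E\,\ell_{z'}(\varphi(D))=\eta^4\Big(f(0)+\int\varphi\,d\mu\Big). \tag{4}$$
Let $u_z(y)=\ell_z(y\wedge2)-\eta\,((y\wedge2)-1)^+$. Define $V_{p,z}$ on $[0,\infty)$, up to the constants $V_{p,z}(0)$, by $\gamma V_{p,z}'=c+u_z$. Set
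$$Q_{p,z}(x,a)=-ca+\mathbb E\big[p'\min(x,D)+\gamma V_{p',z'}\big((x-D)^++a\big)\big].$$
Dropping the subscripts $(p,z)$ and taking right derivatives,
$$\partial_aQ(x,a)=\mathbb E\,u_{z'}\big((x-D)^++a\big),\qquad\partial_xQ(x,0)=c+\partial_aQ(x,0)+\Psi(x), \tag{5}$$
where $\Psi(x)=\mathbb E[(p'-c-\ell_{z'}(0))\mathbf 1\{D>x\}]$.

Let $x\le1$. We have $u_z\le\ell_z$ on $[0,2]$, with equality on $[0,1]$. By (4), it follows that $\partial_aQ(x,a)\le\eta^4(f(x)-a)$, with equality for $a\le1-x$. Integrating,
$$Q(x,a)\le Q(x,0)+\tfrac12\eta^4f(x)^2-\tfrac12\eta^4(a-f(x))^2, \tag{6}$$
with equality at $a=f(x)$.

*Step 3: The choice of $F$.* Write $f'(x)=\mu([0,x])$. By (5) and (6), the functions $Q(x,f(x))$ and $V(x)$ have the same derivative on $[0,1]$ if
$$\Psi(x)=\gamma^{-1}(c+\ell_z(x))-c-\eta^4f(x)\big(1+f'(x)\big). \tag{7}$$
On the other hand, Step 1 gives, for $x\le1$,
$$\Psi(x)=m_pF(x)+\eta^2(\bar p(p)-c)\,|\mu|((x,2])-\eta\beta\,\omega((x,1)). \tag{8}$$
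Here $m_p=\mathbb E[(p'-c-\ell_0)\mathbf 1\{z'=0\}]$, which tends to $\bar p(p)-c>0$ as $\eta\to0$. We define $F$ by equating (7) and (8), and check that it is a survival function.

The function $F$ is right-continuous. It is also left-continuous at 1, since $f(1)=0$. On $(0,1)$, both Lebesgue measure and $|\mu|$ are bounded by a constant times $\omega$. So the Stieltjes measure of $F$ there is
$$m_p\,dF=\big(-\eta\beta+O(\eta^2)\big)\,d\omega, \tag{9}$$
and $F$ is decreasing for small $\eta$. As $\eta\to0$, it converges uniformly to the constant
$$r_{p,z}=\frac{\gamma^{-1}\big(c+\alpha\mathbf 1\{z=*\}\big)-c}{\bar p(p)-c}.$$
This lies in $(0,1)$, because $0<c<\gamma\bar p(p)$ and $c+\alpha<\gamma\bar p(p_*)$. Hence $F$ is a survival function for small $\eta$.

Take $\nu=\frac12\min_{p,z}\min(r_{p,z},1-r_{p,z})$, which does not depend on $f$. Then (ii) holds for small $\eta$, and the branch $z'=*$ supplies the Lebesgue component. If $f'$ is Lipschitz, then $\omega$ has a bounded density. By (9), $D$ then has density $O(\eta)$ on $(0,1)$, no atom at 1, and density at most 1 on $(1,2]$. This proves (iii).

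Finally, choose the constants to solve $V_{p,z}(0)=Q_{p,z}(0,f(0))$. This finite linear system is a $\gamma$-contraction, so it has a solution. With $\kappa=\eta^4/2$, we obtain for $x\le1$
$$V(x)=Q(x,f(x)),\qquad V(x)-Q(x,a)\ge\kappa(a-f(x))^2. \tag{10}$$

*Step 4: Inventory above 1.* Let $x>1$ and $\delta=x+a-1$. Apply (4) to $\varphi(y)=((x-y)^++a)\wedge2$. This function differs from $(1-y)^+$ by at most $\delta\wedge2$, and for $(1-y)^+$ the right side of (4) is $\eta^4f(1)=0$. Counting the second term of $u_{z'}$ only on the event $D=0$, we get
$$\partial_aQ(x,a)\le\eta^4\|\mu\|(\delta\wedge2)-\eta\nu(\delta\wedge1)\le0$$
for small $\eta$.

On every branch, demand above 1 is uniform on $[1,2]$. Hence $\Psi(x)=(2-x)^+\Psi(1)$. By (7), $\Psi(1)=V'(1)-c$, which has a positive limit as $\eta\to0$. For small $\eta$, (5) now gives
$$\partial_xQ(x,0)\le c+(2-x)^+\Psi(1)\le V'(1)-\gamma^{-1}(\eta+\eta^2)\big((x-1)\wedge1\big)\le V'(x).$$
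Since $Q(1,0)=V(1)$, we conclude that $Q(x,a)\le Q(x,0)\le V(x)$.

*Step 5: Verification.* The function $V$ grows at most linearly, and inventory grows by at most 1 per week. By telescoping, the value of any policy from week $t$ is
$$V(x_t)-\mathbb E\sum_{s\ge t}\gamma^{s-t}\big(V(x_s)-Q(x_s,a_s)\big).$$
Every term of the sum is nonnegative. The policy $f$ keeps inventory in $[0,1]$ and makes every term zero. Together with (10), this proves (i). ∎

Note that the freedom to choose demand does not explain this result by itself. Under Assumption 1, Proposition 1 applies to every demand process, however it is correlated.

### 5.2. Near-Optimal Policies

A policy might hope to avoid an unstable optimum by giving up a little reward, as $\pi^\epsilon$ does in Theorem 1. We now show that this can be impossible.

**Theorem 4.** *Under Assumption 3, for every $\rho>1$ there are $\epsilon_0>0$ and an instance with lead time one and $B=1$ for which the following holds. Let $\pi$ be a Lipschitz policy such that either*

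(a) *its loss is at most $\epsilon_0$ whenever $x_t\le1$, or*

(b) *it has the form $a_t=\pi(x_t,p_{t-1},z_t)$, and its average loss is at most $\epsilon_0$ when $x_0\in[0,1]$ and the initial external state are independent and uniform.*

*Then, starting from $x_0=0$, for every $T\ge1$,*
$$\int_0^1\mathbb E\,|\Lambda_{0,T}|\,da_0\ \ge\ \frac{\nu\gamma c}{10}\,\rho^{T-1}.$$
*In particular, $\sigma^2(\pi)=\infty$.*

**Proof:** Take $K\ge100$ with $\nu\gamma K/10\ge\rho$. Apply Theorem 3 to $f(x)=(1-x)\sin^2(Kx)$, which is $(K+1)$-Lipschitz. Put $\delta=1/(10(K+1))$.

We first claim that, for small $\epsilon_0$, each $H_t$ has a set of *good* inventories in $[0,1]$ with two properties. It meets every subinterval of length $\delta$, and $|a_t-f(x_t)|\le1/10$ whenever $x_t$ is good. In case (a), Theorem 3(i) makes every inventory good once $\epsilon_0\le\kappa/100$. In case (b), Theorem 3(i) and Markov's inequality bound the measure of the bad set by $400|\mathcal P|\epsilon_0/\kappa$. This is below $\delta$ for small $\epsilon_0$.

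The interval $U=[1/5,2/5]$ contains at least $K/10$ subintervals, with disjoint interiors, that join a zero of $\sin^2(Kx)$ to an adjacent maximum. At the two ends of such a subinterval, $f=0$ and $f\ge3/5$. Choose a good point within $\delta$ of each end, inside the subinterval. The policy orders at most $1/5$ at the first point and at least $2/5$ at the second.

Fix the external path and regard $x_t$ as a continuous function of $a_0$. Say that it *covers $U$ $n$ times* if there are $n$ intervals of $a_0$, with disjoint interiors, whose images each contain $U$. The function $x_1=a_0$ covers $U$ once.

On each covering interval, $x_t$ passes through the chosen good points in increasing or decreasing order. If $D_t>1$, then $x_{t+1}=a_t$ at these passages. By the intermediate value theorem, $x_{t+1}$ covers $U$ between the two passages of each pair. Hence, on the event that $D_1,\dots,D_{T-1}$ all exceed 1, the function $x_T$ covers $U$ at least $(K/10)^{T-1}$ times. This event has probability at least $\nu^{T-1}$.

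On that event, write $G_{0,T}=G^0+\gamma^Tp_T\min(x_T,D_T)$, where the function $G^0$ of $a_0$ is determined by $H_T$. The second term vanishes if $D_T=0$. If $D_T>1$, its total variation in $a_0$ is at least $\Gamma=\frac15c\gamma^T(K/10)^{T-1}$.

If $G^0$ has total variation at least $\Gamma/2$, then so does $G_{0,T}$ when $D_T=0$. Otherwise $G_{0,T}$ has total variation at least $\Gamma/2$ when $D_T>1$. Either event has conditional probability at least $\nu$. Since $G_{0,T}$ is Lipschitz in $a_0$, its total variation equals $\int_0^1|\Lambda_{0,T}|\,da_0$. The expectation of this integral is therefore at least $\nu^T\Gamma/2$, which gives the result. ∎

Case (a) places no restriction on the architecture of the policy. Neither case is vacuous, because the optimal rule $f$ is itself smooth. Theorems 1 and 4 together give an exact threshold.

**Corollary 1.** *For a price chain and cost as in this section, the following are equivalent.*

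1. *$\gamma\bar p(p)\le p$ for all $p\in\mathcal P$.*
2. *For all demand and lead time processes satisfying Assumption 2, and all $\epsilon>0$, some Lipschitz $\epsilon$-optimal policy has a finite noise level.*

Every nonconstant chain of this kind fails the first condition, at its lowest price, once $\gamma$ is close enough to 1.

### 5.3. Typical Rollouts

Theorem 4 concerns an expectation, which could be driven by rare paths. We now show that the explosion can occur on almost every path, for a single parameter shared by all weeks. The parameter scales both the input and the output of the policy, as the scaling factor of [11] does.

For an integer $K\ge2$, define the ReLU rule
$$f(x)=\begin{cases}\frac14-K\operatorname{dist}\big(x,\frac1{2K}\mathbb Z\big),&0\le x\le\frac12,\\[2pt]\frac12(1-x)^+,&x\ge\frac12,\end{cases}$$
and let $\pi_\theta(x)=\theta f(x/\theta)$. Take the instance that Theorem 3 provides for $f$, so that $\theta=1$ is optimal. Let $x_0$ be uniform on $[0,1]$ and independent of the external processes. A dot denotes the derivative in $\theta$ at $\theta=1$. Let $\hat g_{T,N}$ be the DirectBackprop gradient $\sum_{t\le T}\gamma^t\dot R_t$, averaged over $N$ independent products.

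We use the Kolmogorov–Rogozin inequality [7]. Suppose that $X_1,\dots,X_N$ are independent, and that $X_i$ puts mass at most $1-\nu_i$ on every closed interval of a given length. Then their sum puts mass at most $C_0(\sum_i\nu_i)^{-1/2}$ on every such interval, where $C_0$ is an absolute constant.

**Theorem 5.** *Under Assumption 3, let $\rho>1$ and choose $K$ with $(K-1)^\nu/2>\rho/\gamma$. Then almost surely*
$$\liminf_{T\to\infty}|\gamma^T\dot x_T|^{1/T}>\rho .$$
*Moreover, there are $T_0$ and an absolute constant $C$ such that, for all $T\ge T_0$ and $N\ge1$,*
$$\mathbb P\big(|\hat g_{T,N}|\le\rho^T/N\big)\le C/\sqrt{\nu N}.$$

**Proof:** Each map $x\mapsto(x-D_t)^++f(x)$ is piecewise linear on $[0,1]$, with nonzero slopes. Given the external path, only countably many $x_0$ therefore lead to a kink of $f$, to zero, or to $x_t=D_t$. So all derivatives exist almost surely.

Put $e_t=\dot x_t-x_t$. Since $\dot a_t=f(x_t)+f'(x_t)e_t$, we have
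$$e_{t+1}=A_te_t+b_t,\qquad A_t=f'(x_t)+\mathbf 1\{D_t<x_t\},\qquad b_t=D_t\mathbf 1\{D_t<x_t\}\in[0,1].$$
With $\Pi_{t,s}=A_t\cdots A_{s-1}$, this gives
$$e_T=\Pi_{t,T}\Big(e_t+\sum_{s=t}^{T-1}\frac{b_s}{\Pi_{t,s+1}}\Big). \tag{11}$$

We always have $|A_t|\ge1/2$. If $D_{t-1}>1$, then $x_t\le1/4$ and $|A_t|\ge K-1$. By Theorem 3(ii), given the past, the indicators $\mathbf 1\{D_s>1\}$ dominate independent Bernoulli variables with mean $\nu$. The strong law has two consequences. First, almost surely
$$\liminf_T|\Pi_{0,T}|^{1/T}\ge(K-1)^\nu/2>\rho/\gamma .$$
Second, there is a constant $\Gamma$ such that, given any past at any week $t$, we have $\sum_{s>t}|\Pi_{t,s}|^{-1}\le\Gamma$ with probability at least $1/2$.

By the first consequence and (11), $e_T/\Pi_{0,T}$ converges almost surely to some $Z$. Since $|x_T|\le1$, the first claim of the theorem follows once we show that $Z\ne0$ almost surely. By the second consequence and (11), $Z\ne0$ has conditional probability at least $1/2$ whenever $|e_t|>\Gamma$.

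From any state, such a week is reached with probability bounded below, as follows.

- One week of zero demand leaves inventory $x+f(x)\ge1/(4K)$.
- In the next week, zero demand maps $e$ to $Ae$. A demand $D\in(\frac1{8K},\frac1{4K})$ maps it to $Ae+D$, with the same $A$. If $|Ae|\ge1/(16K)$ we use the first event, and otherwise the second. In both cases the new value has size at least $1/(16K)$.
- A further $n$ weeks with $D>1$ multiply $|e|$ by at least $(K-1)^{n-1}/2$. For a fixed large $n$, the result exceeds $\Gamma$.

By Theorem 3(ii), each of these events has probability bounded below. Thus $\mathbb P(Z\ne0\mid x_0,H_t)$ is bounded below by a positive constant, uniformly in $t$. Lévy's zero–one law gives $Z\ne0$ almost surely.

For the second claim, call a product *large* if $c\gamma^T|\dot x_T|>2\rho^T$. By the first claim, this has probability at least $3/4$ for all $T$ beyond some $T_0$. By Chebyshev's inequality, at least $N/2$ products are large, except with probability at most $4/N$.

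Condition on $x_0$ and $H_T$ for all products. The gradient of each product is then a constant plus $\gamma^Tp_T\mathbf 1\{D_T>x_T\}\dot x_T$. For a large product, this term is zero with probability at least $\nu$, and it exceeds $2\rho^T$ in size with probability at least $\nu$. So it puts mass at most $1-\nu$ on any closed interval of length $2\rho^T$. Applying the Kolmogorov–Rogozin inequality to $N\hat g_{T,N}$ gives the result. ∎

Theorem 5 separates backtesting from backpropagation. Rewards are bounded, so the Hoeffding argument of [11] estimates the value of any fixed $\pi_\theta$ over $T$ weeks to within $O(N^{-1/2}/(1-\gamma))$, for every $T$. On the same data, the gradient at the optimal parameter exceeds 1 in size with probability at least $1-C/\sqrt{\nu N}$ whenever $N\le\rho^T$.

## 6. Conclusion

We have identified three worst-case regimes for the gradient noise of near-optimal inventory policies. Without expected price rises or order crossing, the noise can be kept bounded. Order crossing raises it to $\epsilon^{-1+o(1)}$. A price that can rebound makes essentially every ordering rule optimal for some demand process, and can make the noise infinite at every near-optimal policy.

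These are worst-case statements, and they do not conflict with the empirical success reported in [2, 11]. The tolerance $\epsilon_0$ in Theorem 4 is small, and for a weak rebound it must be. Indeed, suppose prices are within $\delta$ of a process that satisfies Assumption 1. The policy $\pi^\epsilon$ for that process keeps the bound of Theorem 1 and loses only a further $2\delta\sup D_t/(1-\gamma)$.

Our constructions also use demand that is modulated over time. We leave open whether chaos can occur when the pairs $(p_t,D_t)$ are independent and identically distributed and prices stay above cost.

## Appendix A. Proofs

We adapt the $L^\natural$-convexity argument of Zipkin [20] to plans.

**Proof of Proposition 1:** Fix $t$ and $H_t$. List the inventory on hand, then the orders in flight from oldest to newest, and then the orders of the plan. Let $y_0=0,y_1,y_2,\dots$ be the partial sums of this list.

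Since orders do not cross, each $Y_s$ in (1) is one of these partial sums, with an index determined by the external path. So on each path, $S_s(y)$ is the minimum of finitely many terms $y_j+k_j$, where the $k_j$ do not depend on $y$.

Raise one coordinate of the inventory state by $\delta>0$. Let $y$ and $y'$ be the partial sums under $\pi^\epsilon$ before and after this change. For $h\in\{0,\delta\}$, define coordinatewise
$$y^1=(y+h)\wedge y',\qquad y^2=y\vee(y'-h).$$
For $h=0$, the sequence $y^1$ starts from the original state and $y^2$ from the raised state. For $h=\delta$, the roles are reversed.

We have $y^1+y^2=y+y'$, and each increment of $y^1$ or $y^2$ lies between the corresponding increments of $y$ and $y'$. So the two new plans are feasible. Together they have the same purchase cost as the old plans, and no larger a penalty. Furthermore,
$$S_s(y^1)+S_s(y^2)\ge\big[(S_s(y)+h)\wedge S_s(y')\big]+\big[S_s(y)\vee(S_s(y')-h)\big]=S_s(y)+S_s(y').$$
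By (2) and Assumption 1, both new plans are therefore optimal for the penalized rewards. Uniqueness gives $y\wedge y'=y$ and $(y+\delta)\wedge y'=y'$, that is, $0\le y'-y\le\delta$ almost surely.

Hence every order changes by at most $\delta$, and $\pi^\epsilon$ is Lipschitz. Now change $a_t$ by $\delta$ and apply this conclusion at week $t+1$. Lemma 1(a) gives $|\Delta G_{t,T}|\le|\delta|/(1-\gamma)$ almost surely. Letting $\delta\to0$ along a sequence completes the proof. ∎
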